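# Convergence rates for the density of a sum of powers when only the sums are observed

Claude

*Autonomous unpublished manuscript*

**Abstract** We study pointwise estimation of the density of $|X_1|^\nu+|X_2|^\nu$ when the data are $n$ independent copies of the sum and the summands are not seen. The exponent $\nu>1$ is known. The variables $|X_i|$ are independent with a common unknown density on $[0,1]$ that has bounded variation and a positive limit at zero. Over classes in which these conditions hold uniformly, the minimax rate at a point $z\in(0,1)$ is $n^{-1/(\nu+2)}$. At a point $z\in(1,2)$ it is $(\log n/n)^{\nu/(\nu+2)}$ for $\nu\le2$ and $n^{-1/2}$ for $\nu>2$. Thus the pole that slows down the local U-statistic on the support of a summand makes it unnecessary to observe the summands for a parametric rate outside that support. For $m$ summands we find the exact order of the minimax risk at every non-integer $z\in(0,m)$. It is parametric if and only if $\lfloor z\rfloor(1-1/\nu)>1/2$.

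**Keywords** Aggregated data · autoconvolution · minimax lower bound · parametric rate · bounded variation

**Mathematics Subject Classification** 62G07 · 62G20 · 62C20

## 1 Introduction

Let $X_1,X_2,\dots$ be independent and identically distributed, let $\nu>1$ be known, and put $\beta=1/\nu$. If $|X_1|$ has density $h$, then $|X_1|^\nu$ has density
$$g(y)=\beta y^{\beta-1}h(y^\beta),\qquad y>0,$$
and $Z=|X_1|^\nu+\dots+|X_m|^\nu$ has density $p=g^{*m}$. We want to estimate $p(z)$ for a fixed $z>0$.

If the $X_i$ are observed, one can use the local U-statistic of Frees (1994). It is $\sqrt n$-consistent under a square-integrability condition; see Giné and Mason (2007). Schick and Wefelmeyer (2009a,b) examined the effect of the pole of $g$ when $m=2$, $h$ has bounded variation and $h(0+)>0$. At a point with $g(z-)>0$, their error bounds are of order $n^{-1/2}$ for $\nu<2$, of order $\sqrt{\log n/n}$ for $\nu=2$, and of order $n^{-1/\nu}$ for $\nu>2$. Outside the support of $g$ they obtain $n^{-1/2}$ for all $\nu$. In the second paper they also compare the U-statistic with a kernel estimator based on independent copies $Z_1,\dots,Z_n$ of the sum, and find the kernel estimator to be slower.

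The kernel estimator, however, ignores that $p$ is a convolution power. So it is not clear how much of the gain comes from seeing the summands and how much from knowing the form of $p$. We settle this by determining the best possible rates for estimators based on $Z_1,\dots,Z_n$ alone.

We take $h$ right-continuous and zero on $(-\infty,0)$. For $M\ge1$ and a compact set $S\subset[0,\infty)$, let $\mathcal H(M,S)$ be the set of densities $h$ with the following property.

(H) *The total variation of $h$ is at most $M$, and $g$ vanishes outside $S$. The infimum $h_*$ of $h$ over $[0,1/M)$ is at least $1/M$, and the variation of $h$ over $(0,1/M)$ is at most $h_*/(4m)$.*

Every compactly supported density of bounded variation with $h(0+)>0$ lies in such a class. Define the minimax risk
$$R_n=\inf_{\hat\vartheta}\ \sup_{h\in\mathcal H(M,S)}E\big|\hat\vartheta(Z_1,\dots,Z_n)-p(z)\big| .$$
On the support of a summand, the form of $p$ does not improve on the rate of the kernel estimator.

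**Theorem 1** *Let $m=2$, $\nu>1$, $S=[0,1]$, $M\ge3$ and $0<z<1$. Then $R_n\asymp n^{-1/(\nu+2)}$.*

At these points the rates of Schick and Wefelmeyer therefore cannot be attained uniformly by any estimator that sees only the sums. Outside the support the answer is different.

**Theorem 2** *Let $m=2$, $S=[0,1]$, $M\ge3$ and $1<z<2$. Then*
$$R_n\asymp\begin{cases}(\log n/n)^{\nu/(\nu+2)},&1<\nu<2,\\ \sqrt{\log n/n},&\nu=2,\\ n^{-1/2},&\nu>2.\end{cases}$$

The three regimes of the U-statistic reappear, with the roles of $\nu<2$ and $\nu>2$ exchanged. For $\nu>2$, the value of a density in an infinite-dimensional model is estimated at the parametric rate from a sample of that same density. Neither $M$ nor the support has to be known for this.

**Theorem 3** *Let $m=2$, $\nu>2$ and $z>0$. There is an estimator, depending only on $Z_1,\dots,Z_n$, $\nu$ and $z$, that is $\sqrt n$-consistent for $p(z)$ whenever $h$ has bounded variation and compact support, $h(0+)>0$, and $z$ is outside the support of $g$.*

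The reason is roughly as follows. Outside the support, integration by parts bounds a change in $p(z)$ by the change in the distribution function of one summand. The other summand acts as a measurement error, and the pole of its density makes the deconvolution mild.

For a *known* error distribution whose characteristic function decays like $|\xi|^{-\beta}$ with $\beta<1/2$, parametric rates for distribution functions are established; see Hall and Lahiri (2008), Dattner, Goldenshluger and Juditsky (2011), and Söhl and Trabs (2012). Nickl and Reiß (2012) treat a related nonlinear problem for Lévy measures. In our problem the error density is the unknown $g$ itself, it may have infinitely many jumps, and the functional is nonlinear. The nonlinearity produces the logarithms in our lower bounds. Estimation of the *summand* density from sums was studied by Linton and Whang (2002), Meister (2007), and Duval and Kappus (2017). We know of no earlier minimax rates for $p(z)$ in the present model.

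Section 2 treats an arbitrary number of summands. It rests on an identity that expresses $p_1(z)-p_2(z)$ through a fractional integral of $p_1-p_2$. Theorems 1 and 2 are special cases of Theorem 5, and Theorem 3 is a special case of Theorem 6. Section 3 contains the proofs.

## 2 Results

Fix $m\ge2$, $\nu>1$ and a nonempty class $\mathcal H=\mathcal H(M,S)$. Then $0\in S$. Let $S_j$ be the set of sums of $j$ elements of $S$, with $S_0=\{0\}$. These sets are compact and increase with $j$. Fix $z>0$ and $j\in\{0,\dots,m-1\}$ with $z\notin S_j$, and set
$$\lambda=(m-1)\beta,\qquad a=j(1-\beta),\qquad \alpha=\lambda+a=j+(m-1-j)\beta .$$

These exponents have a simple meaning. Convolution with $g$ gains $\beta$ derivatives, so recovering $g$ from $p$ costs $\lambda$ derivatives. The part of $g$ away from the origin gains a full derivative. A sum near $z$ has at least $j+1$ summands away from the origin, so a perturbation of one summand is smoothed by $\alpha$ derivatives before it affects $p(z)$. The net gain is $a$.

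To make this precise we need some notation. Constants $C$ do not depend on $n$ or on the members of $\mathcal H$ involved. Densities $g_i,p_i$ correspond to $h_i$, and $\hat g,\hat p$ to $\hat h$. We identify functions on $[0,\infty)$ with the signed measures of which they are densities. Put
$$w_r(t)=\frac{t^{r-1}}{\Gamma(r)}\mathbf 1[t>0]\quad(r>0),\qquad w_0=\delta_0,\qquad Tf(t)=tf(t).$$
Then
$$w_r*w_s=w_{r+s},\qquad Tw_r=rw_{r+1},\qquad T(f_1*f_2)=Tf_1*f_2+f_1*Tf_2. \tag{2.1}$$

Let $\kappa=M^\nu\log(4mM^2)$. For a signed measure $\theta$ on $[0,\infty)$ put $\|\theta\|=\int e^{-\kappa t}|\theta|(dt)$. This is a Banach algebra norm for convolution. Call $\theta$ *moderate* if $\|\theta\|\le C$. Call it *regular* if it is moderate and $T\theta=w_{1-\beta}*\theta'$ for a moderate $\theta'$. By (2.1), sums and convolutions of a fixed number of regular measures are regular.

For $h_1,h_2\in\mathcal H$ we have
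$$p_1-p_2=V*(g_1-g_2),\qquad V=\sum_{k=0}^{m-1}g_1^{*k}*g_2^{*(m-1-k)}. \tag{2.2}$$
The first lemma inverts $V$ up to a fractional integral.

**Lemma 1** *For a fixed smooth function $\chi$ and $h\in\mathcal H$, we have $\chi g=w_\beta*\mu$ with $\mu$ regular. For $h_1,h_2\in\mathcal H$ there is a regular $\rho$ with $\rho*V=w_\lambda$.*

Let $\mathcal C^s=B^s_{\infty,\infty}(\mathbb R)$, $s\in\mathbb R$, be the Hölder–Zygmund spaces, and put
$$\|f\|_{(s)}=\|e^{-\kappa t}f\|_{\mathcal C^s},\qquad N_s(f)=\|Tf\|_{(s)}+\|f\|_{(s-1+\beta)}.$$
The norm $N_s$ asks for less smoothness at the origin, where $p$ may have a pole. Nickl and Reiß (2012) use multiplication by $t$ for a similar purpose. If $s>0$ and $N_s(f)<\infty$, then $f$ has a version that is continuous off the origin. Point values always refer to continuous versions.

**Lemma 2** *For $s\in\mathbb R$, $r\ge0$ and regular $\theta$, we have $N_{s+r}(\theta*w_r*f)\le CN_s(f)$. For $h_1,\dots,h_m\in\mathcal H$ we have $N_\lambda(g_1*\dots*g_m)\le C$.*

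We can now state the basic identity.

**Proposition 1** *Let $j\ge1$ and $h_1,h_2\in\mathcal H$. There is a linear functional*
$$\Lambda f=\sum_i\int(\theta_i*w_a*f)(z-t)\,\sigma_i(dt), \tag{2.3}$$
*with a bounded number of terms, regular $\theta_i$, and moderate $\sigma_i$ carried by $S_j$, such that*
$$(V*u)(z)=\Lambda(V*u) \tag{2.4}$$
*for all $u=g_3-g_4$ with $h_3,h_4\in\mathcal H$. In particular, $p_1(z)-p_2(z)=\Lambda(p_1-p_2)$. Moreover,*
$$|\Lambda f|\le CN_s(f)\qquad\text{for each }s>-a, \tag{2.5}$$
*and if $a<1/2$, then*
$$|\Lambda f|\le CN_{-1/2}(f)^\gamma N_\lambda(f)^{1-\gamma},\qquad\gamma=\frac{2\alpha}{2\lambda+1}. \tag{2.6}$$

Within the model, the value at $z$ is thus controlled by norms of negative order. We exploit this by fitting the model in such a norm. Let $\psi_{lk}$, $l\ge0$, be an orthonormal basis of compactly supported $C^2$ wavelets, with the scaling functions included at level $0$. Put $\omega(t)=t$ if $\beta<1/2$ and $\omega(t)=1$ otherwise. Write $F_h$ for the distribution function of $Z$ and $\mathbb F_n$ for the empirical one, and set
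$$D_n(h)=\sup_t|\mathbb F_n(t)-F_h(t)|+\max_{2^l\le n/\log n}\ \max_k\ (l+1)^{-1/2}\Big|\int\omega\psi_{lk}\,d(\mathbb F_n-F_h)\Big|.$$
Let $\hat h$ be the first member of a fixed $L_1$-dense sequence in $\mathcal H$ with $D_n(\hat h)\le\inf_{\mathcal H}D_n+n^{-1/2}$.

**Proposition 2** *Uniformly in $h\in\mathcal H$,*
$$EN_{-1/2}(p-\hat p)\le C\sqrt{\log n/n},\qquad EN_s(p-\hat p)\le Cn^{-1/2}\quad\text{for each }s<-1/2 .$$
*If $\beta\ge1/2$, then also $E\|p-\hat p\|_{(-1/2)}\le C\sqrt{\log n/n}$.*

For $j\ge1$, these two propositions suffice unless $a=1/2$. In that case we add a linear correction. The next result bounds what the correction leaves over.

**Proposition 3** *Let $a=1/2$ and $h_1,h_2\in\mathcal H$, and let $\Lambda$ be the functional belonging to the pair $(h_2,h_2)$. Then*
$$|p_1(z)-p_2(z)-\Lambda(p_1-p_2)|\le C\|p_1-p_2\|_{(-1/2)} .$$

Its proof uses an interpolation inequality of Cohen, Dahmen, Daubechies and DeVore (2003). The idea of combining that inequality with a fit of wavelet coefficients appears, for linear inverse problems, in del Álamo and Munk (2019).

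Define
$$r_n=\begin{cases}n^{-\lambda/(2\lambda+1)},&j=0,\\ (\log n/n)^{\alpha/(2\lambda+1)},&0<a\le1/2,\\ n^{-1/2},&a>1/2.\end{cases}$$

**Theorem 4** *Let $\nu>1$, $m\ge2$, $0\le j\le m-1$, and let $z>0$ be outside $S_j$. Then $R_n=O(r_n)$ for every nonempty class $\mathcal H(M,S)$.*

None of these bounds can be improved in general, not even by a logarithmic factor.

**Theorem 5** *Let $\nu>1$, $m\ge2$, $S=[0,1]$, $M\ge3$, and $j<z<j+1$ with $0\le j\le m-1$. Then $R_n\asymp r_n$. In particular, $R_n=O(n^{-1/2})$ if and only if $j(1-1/\nu)>1/2$.*

In the parametric case the class can be chosen from the data.

**Theorem 6** *Let $1\le j\le m-1$, $\nu>2j/(2j-1)$ and $z>0$. There is an estimator $\hat\vartheta$, depending only on $Z_1,\dots,Z_n$ and $\nu,m,j,z$, such that $\hat\vartheta-p(z)=O_P(n^{-1/2})$ whenever $h$ has bounded variation and compact support, $h(0+)>0$, and $z$ is outside the support of $g^{*j}$.*

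For $S=[0,1]$, the critical exponents on the intervals $(1,2),(2,3),(3,4),\dots$ are $2,\ 4/3,\ 6/5,\dots$. They do not depend on $m$, although the recovery of $g$ becomes more ill-posed as $m$ grows. For $\nu>2$ the rate is parametric at every point of $(1,m)$.

The fit $\hat p$ does not depend on $z$, and it attains $r_n$ whenever $j\ge1$ and $a\ne1/2$. Our results concern rates only. We do not address limit distributions or the computation of $\hat h$.

## 3 Proofs

We use standard properties of the spaces $\mathcal C^s$; see Triebel (1983) and Meyer (1992). They decrease as $s$ increases. We have $\delta_0\in\mathcal C^{-1}$ and $L_\infty\subset\mathcal C^0$, and for $s>0$ the space $\mathcal C^s$ embeds in the bounded continuous functions. For smooth $\chi$ that is bounded together with all its derivatives,
$$\|w_r*f\|_{(s+r)}\asymp\|f\|_{(s)},\qquad\|\theta*f\|_{(s)}\le C\|\theta\|\,\|f\|_{(s)},\qquad\|\chi f\|_{(s)}\le C\|f\|_{(s)}. \tag{3.1}$$
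The first relation holds because $e^{-\kappa t}w_r$ has Fourier transform $(\kappa+\mathrm i\xi)^{-r}$. If $s_0<0<s_1$ and $\gamma s_0+(1-\gamma)s_1=0$, then
$$\sup|f|\le C\|f\|_{\mathcal C^{s_0}}^\gamma\|f\|_{\mathcal C^{s_1}}^{1-\gamma}. \tag{3.2}$$

Write $\mathcal F$ for the Fourier transform and $\|v\|_{BV}$ for the sum of the $L_1$-norm and the total variation of $v$. Theorem 1.5 of Cohen et al. (2003), in dimension one and with interpolation parameter $1/2$, gives for $\alpha>0$
$$\int(1+|\xi|)^{1-\alpha}|\mathcal Fv(\xi)|^2\,d\xi\le C\|v\|_{\mathcal C^{-\alpha}}\|v\|_{BV}. \tag{3.3}$$

*Proof of Lemma 1.* We follow the classical reduction of an Abel equation to an equation of the second kind; see Gorenflo and Vessella (1991). Let $B$ have the beta distribution with parameters $\beta$ and $1-\beta$, and let $\pi_s$ be the law of $s/B$ for $s\ge0$. For $y>s$,
$$\int_s^yw_{1-\beta}(y-x)w_\beta(x)\,dx=P(B\ge s/y)=(w_1*\pi_s)(y).$$
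Convolution with $w_{1-\beta}$ is injective, so $w_\beta\mathbf 1_{[s,\infty)}=w_\beta*\pi_s$. This is a form of the generalized arcsine law.

We have $\chi g=w_\beta q$, where $q(y)=\Gamma(1+\beta)\chi(y)h(y^\beta)$ for $y\ge0$ and $q(y)=0$ for $y<0$. Hence
$$\chi g=w_\beta*\mu,\qquad\mu=q(0)\delta_0+\int_{(0,\infty)}\pi_s\,dq(s).$$
Since $\pi_s$ is carried by $[s,\infty)$, we have $\|\pi_s\|\le e^{-\kappa s}$, and $\mu$ is moderate. The function $T(\chi g)$ has variation at most $C$, so it equals $w_1*\sigma$ with $\sigma$ moderate. By (2.1),
$$w_1*\sigma=\beta w_{1+\beta}*\mu+w_\beta*T\mu .$$
Cancelling $w_\beta$ gives $T\mu=w_{1-\beta}*(\sigma-\beta w_\beta*\mu)$. Thus $\mu$ is regular.

Now take $\chi=1$. By (H) and the choice of $\kappa$,
$$\Big\|\frac{\mu}{q(0)}-\delta_0\Big\|\le\frac1{4m}+M^2e^{-\kappa M^{-\nu}}=\frac1{2m}.$$
It follows that $V=w_\lambda*\mu_V$, where $\mu_V=\sum_k\mu_1^{*k}*\mu_2^{*(m-1-k)}$ is regular and has the form $A(\delta_0+\zeta)$ with
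$$A=\sum_kq_1(0)^kq_2(0)^{m-1-k}\ge1/C,\qquad\|\zeta\|\le\Big(1+\frac1{2m}\Big)^{m-1}-1<\frac23 .$$
So $\rho=A^{-1}\sum_{k\ge0}(-\zeta)^{*k}$ is moderate and $\rho*\mu_V=\delta_0$. Applying $T$ yields $T\rho=-\rho*\rho*T\mu_V$, which shows that $\rho$ is regular. □

*Proof of Lemma 2.* By (2.1),
$$T(\theta*w_r*f)=\theta'*w_{r+1-\beta}*f+r\,\theta*w_{r+1}*f+\theta*w_r*Tf .$$
The first claim now follows from (3.1). By Lemma 1, $g_1*\dots*g_m=\theta*w_{m\beta}*\delta_0$ with $\theta$ regular. Since $N_{-\beta}(\delta_0)=\|\delta_0\|_{(-1)}<\infty$, the second claim follows from the first. □

*Proof of Proposition 1.* Let $2\delta$ be the distance from $z$ to $S_j$. Fix a smooth $\chi$ that equals one on $(-\infty,\delta/(2m)]$ and zero on $[\delta/m,\infty)$. Call $f^\circ=\chi f$ the *inner* part and $f^\bullet=(1-\chi)f$ the *outer* part of $f$. We record three facts.

(a) Consider a convolution of $m$ factors carried by $S$, all but at most $j$ of which are inner parts. It is carried by $S_j+[0,\delta]$ and therefore vanishes near $z$.

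(b) By Lemma 1, both $g^\circ$ and $g^\bullet$ have the form $w_\beta*\mu$ with $\mu$ regular. In addition, $g^\bullet=w_1*dg^\bullet$, where $dg^\bullet$ is moderate and carried by $S$.

(c) Let $\sigma$ be moderate and carried by $S_j$. Let $F$ be a measure on $[0,\infty)$ that has a continuous density off the origin. Then $\sigma*F$ is continuous near $z$, and
$$|(\sigma*F)(z)|\le C\sup_{2\delta\le t\le z}|F(t)|\le C\sup_te^{-\kappa t}|TF(t)| .$$

Split every factor in $V$ into its inner and outer parts and expand. By (a), a product with fewer than $j$ outer factors does not contribute to $V*u$ near $z$. In each remaining product, use the second form in (b) for $j$ outer factors and the first form for the other $m-1-j$ factors. The product becomes $\sigma_i*\mu_i*w_\alpha$, with $\mu_i$ regular and with $\sigma_i$ moderate and carried by $S_j$. Lemma 1 gives
$$w_\alpha*u=w_a*\rho*(V*u).$$
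Thus (2.4) holds with $\theta_i=\mu_i*\rho$. Evaluation at $z$ is justified by (c) and Lemma 2, since $N_\lambda(V*u)<\infty$.

Lemma 2 also gives $\|T(\theta_i*w_a*f)\|_{(s+a)}\le CN_s(f)$. Together with (c) this proves (2.5). For (2.6), use it with $s=-1/2$ and $s=\lambda$, and apply (3.2) with $s_0=a-1/2$ and $s_1=\alpha$. □

*Proof of Proposition 2.* We have $p\le Cw_{m\beta}$, and $p$ is carried by the compact set $S_m$. Hence $\omega p$ and $\omega^2p$ are bounded by $C$. The variable $\omega(Z)\psi_{lk}(Z)$ has variance at most $C$ and is bounded by $C2^{l/2}$. For $2^l\le n/\log n$ and $x\ge1$, Bernstein's inequality gives
$$P\Big(\Big|\int\omega\psi_{lk}\,d(\mathbb F_n-F_h)\Big|>x\sqrt{(l+1)/n}\Big)\le2e^{-x(l+1)/C}.$$
At most $C2^l$ wavelets of level $l$ meet $S_m$. A union bound and the Dvoretzky–Kiefer–Wolfowitz inequality show that $W_n=1+\sqrt nD_n(h)$ satisfies $EW_n\le C$.

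Put $\Delta=p-\hat p$. The definition of $\hat h$ and the triangle inequality give
$$\sup|w_1*\Delta|\le CW_nn^{-1/2},\qquad\Big|\int\omega\Delta\psi_{lk}\Big|\le CW_n\sqrt{(l+1)/n} \tag{3.4}$$
for $2^l\le n/\log n$. For larger $l$ the integral is at most $C2^{-l/2}$, because $\omega\Delta$ is bounded. So (3.4) holds for all $l$.

For $f$ carried by $S_m$ and $-1\le s<0$, we have $\|f\|_{(s)}\asymp\sup_{l,k}2^{l(s+1/2)}|\int f\psi_{lk}|$. Therefore
$$\|\omega\Delta\|_{(-1/2)}\le CW_n\sqrt{\log n/n},\qquad\|\omega\Delta\|_{(s)}\le CW_nn^{-1/2}\quad(s<-1/2).$$
For the first inequality we used the bound $C2^{-l/2}$ at the levels $2^l>n/\log n$.

If $\beta\ge1/2$, then $\omega=1$, and $N_s(\Delta)\le C\|\Delta\|_{(s)}$ since $\Delta$ is carried by $S_m$. If $\beta<1/2$, then $\omega\Delta=T\Delta$, and for $s\le-1/2$ the other term in $N_s$ satisfies
$$\|\Delta\|_{(s-1+\beta)}\le C\|\Delta\|_{(-1)}\le C\sup|w_1*\Delta|\le CW_nn^{-1/2}.$$
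Taking expectations finishes the proof. □

*Proof of Proposition 3.* Put $u=g_1-g_2$, $\Delta=p_1-p_2$ and $\eta=\|\Delta\|_{(-1/2)}$. Here $\alpha=\lambda+1/2\ge1$. By (2.2) and Lemma 1, $w_\lambda*u=\rho*\Delta$. Hence (3.1) gives
$$\|v\|_{(-\alpha)}\le C\eta\qquad\text{for }v\in\{u,u^\circ,u^\bullet\}. \tag{3.5}$$
Each such $v$ is the convolution of $w_\beta$ with a moderate measure, and $Tv$ is the convolution of $w_1$ with a moderate measure. For any two of them, (2.1), (3.1) and (3.5) yield
$$N_{1-\alpha}(v_1*v_2)=\|Tv_1*v_2+v_1*Tv_2\|_{(1-\alpha)}+\|v_1*v_2\|_{(\beta-\alpha)}\le C\eta. \tag{3.6}$$

Write
$$\Delta=m\,g_2^{*(m-1)}*u+Q,\qquad Q=u*u*\sum_{k=0}^{m-2}(k+1)\,g_2^{*k}*g_1^{*(m-2-k)} .$$
By (2.4) for the pair $(h_2,h_2)$, we have $\Delta(z)-\Lambda\Delta=Q(z)-\Lambda Q$.

Since $1-\alpha+(m-2)\beta=1/2-\beta$, Lemmas 1 and 2 and (3.6) give $N_{1/2-\beta}(Q)\le C\eta$. As $1/2-\beta>-1/2$, inequality (2.5) shows that $|\Lambda Q|\le C\eta$.

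To bound $Q(z)$, split all $m$ factors of each product into inner and outer parts. By (a), only terms with at least $j+1$ outer factors matter. They are of two kinds.

Suppose first that at least $j$ of the $m-2$ factors coming from $g_1$ and $g_2$ are outer. By (b) the term equals
$$\sigma*\theta*w_{\alpha-\beta}*v_1*v_2,$$
with $\sigma$ moderate and carried by $S_j$, with $\theta$ regular, and with $v_1,v_2\in\{u^\circ,u^\bullet\}$. Lemma 2 and (3.6) give $N_{1-\beta}(\theta*w_{\alpha-\beta}*v_1*v_2)\le C\eta$. Since $1-\beta>0$, fact (c) bounds the value at $z$ by $C\eta$.

Otherwise exactly $j-1$ of these factors are outer, and both factors coming from $u$ are outer. Then the term equals $\theta*w_{\alpha-1}*u^\bullet*u^\bullet$ with $\theta$ moderate. Put $v=e^{-\kappa t}u^\bullet$, so that $\|v\|_{BV}\le C$. By Fourier inversion, (3.3) and (3.5), the term is continuous and its value at $z$ is bounded by
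$$C\int|\kappa+\mathrm i\xi|^{1-\alpha}|\mathcal Fv(\xi)|^2\,d\xi\le C\eta .$$
Hence $|Q(z)|\le C\eta$. □

*Proof of Theorem 4.* Let $j=0$. By Lemma 2, the densities $p$ are uniformly of class $\mathcal C^\lambda$ near $z$. Take a bounded, compactly supported kernel whose moments of orders $1,\dots,m$ vanish. The kernel estimator with bandwidth $b$ has bias $O(b^\lambda)$ and variance $O(1/(nb))$. Choose $b=n^{-1/(2\lambda+1)}$.

If $a>1/2$, use $\hat p(z)$. Apply Proposition 1 to the pair $(h,\hat h)$, with $-a<s<-1/2$ in (2.5), and then Proposition 2.

If $0<a<1/2$, use $\hat p(z)$ again. By (2.6), Lemma 2, Proposition 2 and Jensen's inequality, its risk is at most $C(\log n/n)^{\gamma/2}=Cr_n$.

Let $a=1/2$. Then $\beta=1-1/(2j)\ge1/2$, so all densities $p$ are bounded by $C$. We use a one-step correction with sample splitting, as in Schick (1986). Compute $\hat h$ from the first $n'=\lfloor n/2\rfloor$ observations. Let $\Lambda$ belong to $(\hat h,\hat h)$. In the notation of (2.3), put $\tau=\sum_i\sigma_i*\theta_i$ and
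$$\ell(t)=\int w_{1/2}(z-t-x)\,\mathbf 1[z-t-x>1/n]\,\tau(dx),\qquad t\ge0 .$$
The estimator is
$$\hat\vartheta=\hat p(z)+\frac1{n-n'}\sum_{i>n'}\ell(Z_i)-\int\ell\hat p .$$
With $\Delta=p-\hat p$, its error is
$$\Big(\frac1{n-n'}\sum_{i>n'}\ell(Z_i)-\int\ell p\Big)+\Big(\int\ell\Delta-\Lambda\Delta\Big)+\big(\Lambda\Delta-\Delta(z)\big).$$

We have $|\tau|([0,z])\le C$. Minkowski's inequality gives $\int\ell^2p\le C\int_{1/n}^zw_{1/2}^2\le C\log n$. Given the first half of the sample, the first term is thus centered with variance at most $C\log n/n$. Since $\Delta$ is bounded, $\Lambda\Delta=\int(w_{1/2}*\Delta)(z-x)\,\tau(dx)$. So the second term is bounded by $C\int_0^{1/n}w_{1/2}\le Cn^{-1/2}$. By Propositions 2 and 3, the third term has mean absolute value at most $C\sqrt{\log n/n}$. □

*Proof of Theorem 5.* Since $S_j=[0,j]$, the upper bound is contained in Theorem 4. For the lower bound we test one density against a mixture, as in Cai and Low (2004). Suppose that $|p_x(z)-p_0(z)|\ge\varepsilon$ for finitely many alternatives $p_x$. Suppose also that the $\chi^2$-divergence of the uniform mixture of the $p_x^{\otimes n}$ from $p_0^{\otimes n}$ is at most one. Then the two error probabilities of any test add up to at least $1/2$. The test that rejects when $|\hat\vartheta-p_0(z)|\ge\varepsilon/2$ shows that $R_n\ge\varepsilon/8$.

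*The alternatives.* Let $h_0=\mathbf 1_{[0,1)}$, so that $g_0=\Gamma(1+\beta)w_\beta\mathbf 1_{(0,1)}$. Fix a nonzero smooth $\phi$ supported in $[-1,1]$ whose moments of orders $0,\dots,m+1$ vanish. The function
$$\Phi=w_{(m-1-j)\beta}*\phi^{*(j+1)}$$
has a nonzero Laplace transform, so $\Phi(s_0)\ne0$ for some $s_0$.

For $j\ge1$, choose a nondegenerate compact interval $I\subset(z/(j+1),1)$ such that, for $x\in I$,
$$z-k_1x-k_2(z-jx)\notin\mathbb Z \tag{3.7}$$
for all nonnegative integers $k_1,k_2$ with $1\le k_1+k_2\le j+1$ and $(k_1,k_2)\ne(j,1)$. This is possible because each of these affine functions of $x$ is nonconstant. Note that $0<z-jx<z/(j+1)$ on $I$.

For small $b>0$ and $0<c\le1$, put
$$x'=z-jx-s_0b,\qquad u_x(y)=c\,\phi\Big(\frac{y-x}b\Big)+c\,\phi\Big(\frac{y-x'}b\Big),\qquad g_x=g_0+u_x .$$
For $j=0$ omit the first bump; there is then a single alternative. The density corresponding to $g_x$ is $h_0(t)+\nu t^{\nu-1}u_x(t^\nu)$. The perturbation integrates to zero, is supported in $(0,1)$ and has variation at most $Cc$. So this density belongs to $\mathcal H(M,[0,1])$ if $c$ is small. Below, $C$ does not depend on $b$, $c$ or $x$.

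*Separation.* Write
$$d_x=p_x-p_0=\sum_{k=1}^m\binom mk\,g_0^{*(m-k)}*u_x^{*k}. \tag{3.8}$$
Integrating by parts over $(1,\infty)$, we find for $\xi\ne0$ that
$$\big|\mathcal Fg_0(\xi)-\Gamma(1+\beta)(\mathrm i\xi)^{-\beta}\big|\le C|\xi|^{-1},\qquad|\mathcal Fg_0(\xi)|\le C|\xi|^{-\beta}. \tag{3.9}$$
Also $|\mathcal Fu_x(\xi)|\le2b|\mathcal F\phi(b\xi)|$. By Fourier inversion and Plancherel's identity, the $k$-th term of (3.8) has sup-norm and $L_2$-norm at most
$$Cb^{\lambda+(k-1)(1-\beta)}\qquad\text{and}\qquad Cb^{\lambda+1/2+(k-1)(1-\beta)}, \tag{3.10}$$
respectively. The integrals converge at $\xi=0$ because of the vanishing moments. In particular, the terms with $k>j+1$ are $o(b^\alpha)$ at $z$.

For $k\le j+1$, the function $u_x^{*k}$ is a linear combination of bumps $b^{k-1}\phi^{*k}((\cdot-y)/b)$ with centers $y=k_1x+k_2x'$, where $k_1+k_2=k$. The measure $g_0^{*(m-k)}$ has a smooth density off the integers, since the singular support of a convolution lies in the sum of the singular supports. By (3.7) and a Taylor expansion, a bump with $(k_1,k_2)\ne(j,1)$ contributes $O(b^{m+2})=o(b^\alpha)$ at $z$.

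The remaining bump is centered at $z-s_0b$. On $(-\infty,1)$ we have $g_0^{*(m-1-j)}=\Gamma(1+\beta)^{m-1-j}w_{(m-1-j)\beta}$. Hence, uniformly in $x$,
$$d_x(z)=(j+1)\binom m{j+1}\Gamma(1+\beta)^{m-1-j}c^{j+1}\Phi(s_0)\,b^\alpha+o(b^\alpha). \tag{3.11}$$

*The divergence.* Put $e_x=m\Gamma(1+\beta)^{m-1}w_\lambda*u_x$. By (3.9),
$$\big|(\mathcal Fg_0(\xi))^{m-1}-\Gamma(1+\beta)^{m-1}(\mathrm i\xi)^{-\lambda}\big|\le C|\xi|^{-\lambda-(1-\beta)} .$$
With (3.10) this gives $\|d_x-e_x\|_2\le Cb^{\lambda+1/2+(1-\beta)}$. The vanishing moments imply $|w_\lambda*\phi(t)|\le C(1+|t|)^{-2}$, so
$$|e_x(t)|\le Ccb^\lambda\sum_y(1+|t-y|/b)^{-2},$$
where $y$ runs over the one or two centers of $u_x$.

For $j\ge1$, let $x$ range over a grid in $I$ with spacing $\sqrt b$ and $K\asymp b^{-1/2}$ points. For small $b$, the centers belonging to different grid points are at least $\sqrt b$ apart. For $j=0$ put $K=1$. All $d_x$ are supported in a fixed compact subset of $(0,m)$, on which $p_0$ is bounded away from zero. The last two bounds therefore give, for grid points $x$ and $\tilde x$,
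$$\Big|\int\frac{d_xd_{\tilde x}}{p_0}\Big|\le Cb^{2\lambda+1}\big(c^2\mathbf 1[x=\tilde x]+b^{1-\beta}\big).$$
With $L=nb^{2\lambda+1}$, the divergence of the mixture satisfies
$$1+\chi^2=\frac1{K^2}\sum_{x,\tilde x}\Big(1+\int\frac{d_xd_{\tilde x}}{p_0}\Big)^n\le e^{CLb^{1-\beta}}\Big(1+\frac{e^{Cc^2L}-1}K\Big).$$

Choose $b$ so that $L=1$ if $j=0$ and $L=\log n$ if $j\ge1$. In the second case $K$ grows at least like a power of $n$. In both cases $\chi^2\le1$ for a small fixed $c$ and all large $n$. By (3.11), $R_n$ is then at least a positive multiple of $b^\alpha$. This is the claim for $a\le1/2$.

*The case $a>1/2$.* Fix $c$, $x$ and a small $b$ such that $d_x(z)\ne0$ and $|u_x|\le g_0/2$. For $0\le t\le1$, the density $g_0+tu_x$ comes from a member of the class. The corresponding value $p(z)$ is a nonconstant polynomial in $t$, so it has nonzero derivative at some $t_0\in(0,1)$. Compare $t_0$ with $t_0+c'n^{-1/2}$. For small $c'>0$, the $\chi^2$-divergence between the laws of all $mn$ summands is at most one, and passing to the sums cannot increase it. The two values of $p(z)$ differ by at least a positive multiple of $n^{-1/2}$. □

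*Proof of Theorem 6.* Consider the nonempty classes $\mathcal H(M,S)$ for which $M$ is an integer, $S$ is a finite union of compact intervals with rational endpoints, and $z\notin S_j$. List them as $\mathcal H_1,\mathcal H_2,\dots$. The support of $g^{*j}$ is the $j$-fold sum of the support of $g$. So every $h$ as in the theorem lies in one of these classes. Let $k_0$ be the smallest index with $h\in\mathcal H_{k_0}$.

Each $\mathcal H_k$ is compact in $L_1$, by Helly's selection theorem and lower semicontinuity of the variation. The map $h\mapsto F_h$ is continuous from $L_1$ to the sup-norm. It is injective because the Laplace transform of $g$ is the positive $m$-th root of that of $p$. Hence $F_h$ has positive distance from $\{F_{h'}:h'\in\mathcal H_k\}$ for each $k<k_0$.

Let $\hat k$ be the first $k$ for which $\mathbb F_n$ is within $n^{-1/4}$ of this set, with $\hat k=1$ if there is none. Since $\sup|\mathbb F_n-F_h|=O_P(n^{-1/2})$, we have $P(\hat k=k_0)\to1$. Let $\hat\vartheta$ be the estimator of Theorem 4 for the class $\mathcal H_{\hat k}$. With probability tending to one it equals the estimator for $\mathcal H_{k_0}$, whose risk is $O(n^{-1/2})$ because $a>1/2$. □
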